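# When Do Future States Make Imitation Tractable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive inverse dynamics models (PIDMs) often outperform behavior cloning (BC) on the same demonstrations. Existing explanations are statistical. We show that future states can also separate polynomial from superpolynomial running time, and we determine exactly when. We study finite latent tasks seen through high-dimensional observations, assuming only that a statistical query algorithm could decode the latent state if it were given true state labels. For every task and every format of training data, we prove a dichotomy. If an explicit system of equations in the task has no nonzero solution, the data can replace the labels, and imitation takes polynomial time for every such observation model. Otherwise, under the learning with errors assumption, there is an observation model on which no efficient learner improves on acting blindly. BC is on the hard side whenever there are more states than actions. For almost every stationary task with a state-dependent expert, multi-step PIDM data are on the tractable side, even with temporally correlated distractors. We also give two algorithms that are polynomial in the number of latent states. One of them reproduces supervised gradient descent from action-free video.

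## 1 Introduction

Offline imitation learning builds a policy from recorded expert behavior. BC does so from pairs of an observation and an action. A PIDM also trains on a later observation, which serves as the target of a state predictor and as an input to an inverse dynamics model (IDM).

Schäfer et al. (2026) ask when this extra input helps. They show that conditioning on the future reduces action variance. They derive a gain in sample efficiency governed by a ratio of Fisher informations, assuming that both estimators attain their Cramér–Rao bounds. This comparison presumes that both models can be fitted. Fitting them is a computational problem, because the learner must extract the task state from images without ever being told what that state is.

In this work, we ask when future observations can stand in for the missing state labels. Call a nonzero function $v$ of the latent state a *null feature* if it satisfies the equations for the relevant training data:

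| Training data | Equations |
|---|---|
| BC pairs | $\mathbb E[v(s_t)\mid a_t]=0$ |
| PIDM tuples, correlated distractors | the above, and $\mathbb E[v(s_{t+k})\mid a_t]=0$ |
| PIDM tuples, independent noise | the above, and $\mathbb E[v(s_t)v(s_{t+k})\mid a_t]=0$ |

The second equation corresponds to inverse dynamics and the third to state prediction.

First, we prove that null features are the only obstruction. Without them, any statistical query algorithm that needs true state labels can be run without labels in polynomial time (Theorem 1). With one, imitation is cryptographically hard for an observation model that is easy to decode from labels (Theorem 2). The criterion also covers action chunks, histories, action-free video and complete trajectories.

Second, we apply the criterion to BC and PIDM. Future states make imitation tractable for almost every stationary task, while BC is hard as soon as states outnumber actions (Corollary 2). The separation holds on the same demonstrations. It already appears with four latent states and Gaussian observations (Proposition 1).

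The exponent in Theorem 1 depends on the number of latent states. Our last two results remove this dependence under stronger conditions (Theorems 3 and 4).

## 2 Related Work

**PIDMs and BC.** Foster et al. (2024) establish minimax optimality of log-loss BC for general policy classes, leaving computation aside. Morin et al. (2026) argue that an IDM is often simpler than the expert policy. Yu (2026) compares future-conditioned imitation with BC at the population level. We study running time.

**Inverse dynamics and video.** Our observation model follows the exogenous block MDP of Efroni et al. (2022). Multi-step inverse models (Lamb et al., 2023; Mhammedi et al., 2023) and video objectives (Misra et al., 2024) learn representations in such models, given an oracle that optimizes over encoders. Golowich et al. (2024) and Rohatgi and Foster (2025) study which regression oracles exploration requires. These oracles fit functions of an *unobserved* state, which already includes BC. We only assume that learning is easy when the state is *observed*.

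**Multiple views.** The closest positive results concern co-training. Blum and Mitchell (1998) and Balcan and Blum (2010) use two conditionally independent views to replace binary labels, building on noise-tolerant learning (Kearns, 1998). Theorem 1 handles any finite latent process and any pattern of views, and Theorem 2 is its converse. Section 4.2 builds on simultaneous diagonalization (Anandkumar et al., 2014) and on the spectral view of contrastive learning (HaoChen et al., 2021).

**Computational separations.** Lu (2024) and Karchmer (2024) construct particular problems that are easy with two modalities and hard with one. Our dichotomy classifies every latent task. The lower bounds use the key-dependent encryption technique of Applebaum et al. (2009) and, as in Song et al. (2021), the continuous learning with errors problem of Bruna et al. (2021).

## 3 Preliminaries

**Problem setting.** A *task* consists of $S$ latent states, $A$ actions, transitions $T$, an initial law, a horizon $H$ and an expert $\pi^\star(a\mid s)$. The expert visits every state with positive probability. Its state transition matrix is
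$$P(s'\mid s)=\sum_a\pi^\star(a\mid s)\,T(s'\mid s,a).$$

The learner sees observations $x_t\sim q(\cdot\mid s_t,\xi_t)$, each drawn with fresh randomness. The distractor process $(\xi_t)$ is independent of the latent randomness and is unaffected by actions. Its marginal law is the same at every step, but its temporal dependence is arbitrary. We call this *correlated noise*. The special case without $\xi$ is *independent noise*. We write $q_s$ for the law of an observation given the state $s$ under the expert.

**Learning from state labels.** The *profile* of a function $\psi$ of the observation is the vector $v_\psi\in\mathbb R^S$ with
$$v_\psi(s)=\mathbb E_{x\sim q_s}[\psi(x)].$$
A *label oracle* with tolerance $\tau\le1$ takes an efficiently computable $\psi$ with values in $[-1,1]$. It returns $v_\psi$ up to error $\tau$ in each coordinate. This is statistical query access to observations labeled with their true states.

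A family $(\mathcal F_\lambda)$ of observation models, with observations of size $\mathrm{poly}(\lambda)$, is *label-learnable* if some algorithm with a label oracle has the following guarantee. It uses time and inverse tolerance $\mathrm{poly}(\lambda,1/\varepsilon)$, and with probability at least $9/10$ it outputs an efficiently computable decoder $\phi$ with
$$\max_s\ q_s\big(\phi(x)\ne s\big)\le\varepsilon .$$

**Views.** A *view* is a pair $(O,B)$ of subsets of $\{0,\dots,H-1\}$ with $O\neq\emptyset$. To sample it, draw a fresh expert episode and a uniform start time $t$ for which all offsets fit. The learner receives the observations $(x_{t+j})_{j\in O}$ and the actions $\mathbf a=(a_{t+j})_{j\in B}$.

**BC** uses the view $O=B=\{0\}$.

**PIDM** with lookaheads $1,\dots,K$, where $K<H$, additionally uses the views $O=\{0,k\}$, $B=\{0\}$ for $k\le K$. These are the usual training tuples $(x_t,a_t,x_{t+k})$.

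**Notation.** An *efficient imitation learner* runs in time $\mathrm{poly}(\lambda,1/\varepsilon)$. With probability at least $2/3$, it outputs a policy whose closed-loop episode law is within total variation $\varepsilon$ of the expert's. A set of views is *universal* for a task and noise model if every label-learnable family admits such a learner from those views.

A law of latent episodes is *blind* if it is produced by a randomly chosen open-loop action sequence. The blind laws form a polytope $\mathcal B$. A quantity is *negligible* if it is $\lambda^{-\omega(1)}$. Outside Section 4.2, the task is fixed as $\lambda$ grows.

## 4 Theoretical Analysis

We first characterize the universal sets of views (Section 4.1) and then treat large state spaces (Section 4.2). Proofs are in Appendix A.

### 4.1 Tractability Gap

Fix a set of views $\mathcal V$, and let $m$ be the largest number of observations in one of them. A *test* consists of a view $(O,B)\in\mathcal V$, an action tuple $\alpha$ and a nonempty set $J\subseteq O$. Under correlated noise we allow only $|J|=1$. Define
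$$N(v)=\max_{\text{tests}}\Big|\mathbb E\Big[\mathbf 1\{\mathbf a=\alpha\}\prod_{j\in J}v(s_{t+j})\Big]\Big|,\qquad \sigma=\min_{\|v\|_\infty=1}N(v).\tag{1}$$
A *null feature* is a vector $v\neq0$ with $N(v)=0$. By compactness, there is none exactly when $\sigma>0$. These quantities do not depend on the emission law $q$.

**Theorem 1.** *Suppose that $\mathcal V$ has no null feature. Then every label-learnable family has an efficient imitation learner that uses polynomially many samples from $\mathcal V$ and $O(\varepsilon^{-4}\log(\lambda/\varepsilon))$ further BC pairs. The only information it needs about the task is $S$, $A$, $H$ and a lower bound on $\sigma$.*

Unlabeled data need not identify the profile of a query. They do reveal whether a profile is nearly zero, because the moments in (1) can be estimated. Applying this check to linear combinations of queries reveals all near-linear relations among their profiles. The profiles lie in $\mathbb R^S$, so at most $S$ of them have to be guessed, however many queries are made.

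The converse uses the learning with errors (LWE) assumption with binary secrets. This follows from standard LWE (Brakerski et al., 2013).

**Assumption 1 (LWE).** There are an even modulus $Q\le2^{\mathrm{poly}(\lambda)}$ and an efficiently samplable law $\chi$ on the integers in $(-Q/4,Q/4)$ with the following property. Let $\kappa$ be uniform in $\{0,1\}^\lambda$. No polynomial-size circuit distinguishes polynomially many samples $(c,\langle c,\kappa\rangle+e)$ from uniform samples with non-negligible advantage. Here $c$ is uniform in $\mathbb Z_Q^\lambda$ and $e\sim\chi$.

**Theorem 2.** *Suppose that Assumption 1 holds and $\mathcal V$ has a null feature. Then there is a label-learnable family, indexed by $\kappa\in\{0,1\}^\lambda$, in which observations determine the state exactly and the following holds.*

*Fix a polynomial-time learner that uses $\mathcal V$ and a constant $\gamma>0$. Except with negligible probability over a uniform $\kappa$ and the training, the latent episode law of its policy is within total variation $\gamma$ of $\mathcal B$. The policy may use its whole history.*

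*If $\mathcal V$ consists of the BC view, this also holds when the learner receives all $nH$ pairs from $n$ episodes in random order.*

The last statement applies to every method whose training depends only on the multiset of pairs, whatever its architecture, loss or optimizer.

**Corollary 1.** *Under Assumption 1, suppose that the expert's law is not blind and $\mathcal V$ contains the BC view. Then $\mathcal V$ is universal if and only if it has no null feature.*

We now evaluate the criterion when episodes start from a stationary law $d$ of $P$. Define the row vectors
$$\nu_a(s)=d(s)\pi^\star(a\mid s),\qquad \mu_a(s')=\sum_s\nu_a(s)\,T(s'\mid s,a).$$

**Corollary 2.** *Suppose that episodes start from $d$, that $\pi^\star(\cdot\mid s)$ is not the same for all $s$, and that Assumption 1 holds.*

1. *BC is universal if and only if the $S\times A$ matrix $\pi^\star$ has rank $S$. In particular, it is never universal when $S>A$.*
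2. *Under independent noise, PIDM is universal if $P$ is invertible and $K\ge S$. It is also universal if $P(s\mid s)>1/2$ for all $s$ and $K\ge1$. In both cases, all but $O(\varepsilon^{-4}\log(\lambda/\varepsilon))$ of the samples may be action-free.*
3. *Under correlated noise, PIDM is universal if and only if the vectors $\nu_a$ and $\mu_aP^{k-1}$, over all $a$ and $1\le k\le K$, span $\mathbb R^S$. This requires $(K+1)(A-1)\ge S-1$. If $K\ge S-2$, it holds for Lebesgue-almost every $T$.*

The two PIDM components therefore play different roles. State prediction can replace labels when the noise is independent. In the worst case over correlated distractors, only correlations with actions are usable. The number of lookaheads must then grow with $S/A$.

### 4.2 Efficiency with Many Latent States

The reduction behind Theorem 1 explores $(2S/\sigma\tau)^{O(mS^3)}$ branches, where $\tau$ is the tolerance of the supervised algorithm. The next two results involve no such search. In both, an algorithm makes $n_q$ adaptive queries $\psi_1,\dots,\psi_{n_q}$, and each evaluation of a query counts as one step.

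The first result concerns video in which the state usually persists between frames. Let $y(s)=e_s/\sqrt{d(s)}$ be the normalized one-hot label.

**Theorem 3.** *Assume independent noise, a stationary start and $P(s\mid s)\ge3/4$ for all $s$. From action-free clips of length $O(\log(2n_q/\tau))$, the queries can be answered in time $\mathrm{poly}(S,n_q,1/\tau)$ with the following guarantee. With probability at least $0.99$, there is a single orthogonal matrix $R$ such that every answer is within Euclidean distance $\tau$ of $R\,\mathbb E[\psi_j(x)y(s)]$.*

This suffices to reproduce supervised gradient descent. Consider an encoder $h_\theta$ and a linear head $W$ initialized at zero, trained on the loss
$$\mathbb E\,\|Wh_\theta(x)-y(s)\|^2 .$$
Labels enter the gradients only through vectors $\mathbb E[\psi(x)y(s)]$, where $\psi$ is a coordinate of $h_\theta$ or one of its partial derivatives. Suppose these functions are polynomially bounded. Replacing $(y,W)$ by $(Ry,RW)$ leaves every update of $\theta$ unchanged. Training with the answers of Theorem 3 thus gives the same encoder as a supervised run with inverse-polynomial errors in its expectations. No convexity is needed.

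The second result allows correlated noise and any supervised algorithm. Its condition involves only the recorded actions.

**Theorem 4.** *For some $t$ and $k$, let $M$ be the $A^k\times A^k$ matrix of joint probabilities of $(a_{t-k},\dots,a_{t-1})$ and $(a_t,\dots,a_{t+k-1})$. Suppose that its $S$-th singular value is at least $\sigma_0>0$.*

*From expert episodes, the queries can be answered in time $\mathrm{poly}(S,A^k,n_q,1/\tau,1/\sigma_0)$. With probability at least $0.99$, all answers are valid for a label oracle with tolerance $\tau$, after a single renaming of the states.*

*Consequently, suppose a family is closed under renaming states and is label-learnable with time and inverse tolerance $\mathrm{poly}(\lambda,S,1/\varepsilon)$. Then imitation takes time $\mathrm{poly}(\lambda,S,A^k,H,1/\sigma_0,1/\varepsilon)$.*

## 5 Examples

### 5.1 Linearly Decodable States

Let $x\in\{0,1\}^\lambda$, and let the state be the sign pattern of a constant number of unknown halfspaces. Halfspaces are learnable by statistical queries in polynomial time under every distribution (Blum et al., 1998). This family is therefore label-learnable, with no margin or distributional assumption.

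Whenever there is no null feature, Theorem 1 imitates any expert that depends on the sign pattern. From state–action pairs alone, the problem includes learning an intersection of two halfspaces, for which we know of no polynomial-time algorithm.

If the state is the maximizer of $S$ linear scores, one can learn a halfspace for each pair of states. Theorem 4 then applies with polynomially many states.

### 5.2 Gaussian Observations

The separation does not require encrypted observations. Let $x\in\mathbb R^\lambda$ have density $e^{-\pi\|x\|^2}$, let $u$ be a hidden unit vector, and set $\omega=2\sqrt\lambda$. Define four states by
$$s=(g,p)=\big(\operatorname{sign}\langle u,x\rangle,\ \operatorname{sign}\cos(2\pi\omega\langle u,x\rangle)\big).$$
State $s$ emits a fresh Gaussian vector conditioned on this value. The expert plays $a=p$. The dynamics are arbitrary, provided that the uniform law is initial and stationary under the expert and $P(s\mid s)>1/2$.

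The *continuous LWE assumption* concerns a uniform $u$ and Gaussian noise $e$ of any inverse-polynomial width $\beta$. It states that samples $(x,\ \omega\langle u,x\rangle+e \bmod 1)$ are computationally indistinguishable from samples with an independent uniform second coordinate. Bruna et al. (2021) derive it from the quantum hardness of approximating worst-case lattice problems within polynomial factors.

**Proposition 1.** *This family has an efficient imitation learner from one-step PIDM data. Under continuous LWE, consider any polynomial-time learner that receives the shuffled pairs, and any constant $c>0$. Except with negligible probability over $u$ and the training, its first action matches the expert's with probability at most $1/2+c$.*

### 5.3 Relation to Variance Reduction

The variance gap of Schäfer et al. (2026) is
$$\Delta=\mathbb E\,\mathrm{Var}\big(\mathbb E[a_t\mid s_t,s_{t+k}]\ \big|\ s_t\big).$$
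It vanishes for every deterministic expert, including the one in Proposition 1.

Conversely, let $s_t=(g_t,p_t)\in\{\pm1\}^2$ start uniformly. Let $g_{t+1}=a_t$, and let $p_{t+1}$ be a fresh fair sign. The expert plays $p_t$ with probability $3/4$. Then $\Delta>0$ for $k=1$, because the next state records the action. However, $v(g,p)=gp$ is a null feature for every PIDM lookahead.

A positive variance gap is thus neither necessary nor sufficient for PIDM data to be universal.

## 6 Conclusion

Future states can replace latent state labels for all label-learnable observation models exactly when no null feature remains. State–action pairs leave such a feature whenever states outnumber actions. Multi-step PIDM tuples leave none for almost every stationary task with a state-dependent expert.

The results concern what can be computed from each kind of training data. They do not show that optimizing the standard PIDM losses achieves the same guarantees. The dichotomy is for a fixed finite task and is worst-case over observation models. Polynomial dependence on $S$ requires the extra conditions of Section 4.2. Continuous latent states remain open.

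## A Proofs

### A.1 Proof of Theorem 1

For every bounded function $f$ and every test,
$$\mathbb E\Big[\mathbf 1\{\mathbf a=\alpha\}\prod_{j\in J}f(x_{t+j})\Big]=\mathbb E\Big[\mathbf 1\{\mathbf a=\alpha\}\prod_{j\in J}v_f(s_{t+j})\Big].\tag{2}$$
To see this, condition on the start time and the latent episode. Each observation then has law $q_{s_{t+j}}$, which settles the case $|J|=1$. Under independent noise the observations are also conditionally independent.

Set $\varepsilon_0=\varepsilon^2/(AH^2)$. Suppose that the supervised algorithm, run to error $\varepsilon_0/8$, makes at most $n_q$ queries with tolerance $\tau$. Define
$$\theta=\tfrac14\sigma(\tau/2)^m,\qquad \rho=\theta/2,\qquad C=(\sqrt S/\rho)^S .$$

**Step 1: checking whether a profile is small.** By (2), an empirical estimate $\widehat N(f)$ of $N(v_f)$ can be computed from the views. Say that $f$ *passes* if $\widehat N(f)\le2\theta$. If the estimate has error at most $\theta$, then
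$$\|v_f\|_\infty\le\theta\ \Longrightarrow\ f\text{ passes}\ \Longrightarrow\ \|v_f\|_\infty<\tau/2.\tag{3}$$
The first implication holds because $N(v)\le\|v\|_\infty$ when $\|v\|_\infty\le1$. For the second, each test is homogeneous of degree between $1$ and $m$. Hence $\|v\|_\infty\ge\tau/2$ gives $N(v)\ge\sigma(\tau/2)^m=4\theta$.

**Step 2: the simulation.** Run the supervised algorithm while maintaining a list of *anchor* queries $f_1,\dots,f_r$ and their answers $b_1,\dots,b_r$. The list is initially empty.

On a query $\psi$, draw a fresh batch from each view. Let $c$ range over a grid in $[-C,C]^r$ of spacing at most $\rho/S$.

- If $\psi-\sum_ic_if_i$ passes for some $c$, answer $\sum_ic_ib_i$.
- Otherwise, make $\psi$ an anchor. Branch over all answers in a grid in $[-1,1]^S$ of spacing at most $\tau/(2SC)$.

Discard a branch if it acquires more than $S$ anchors or exceeds the algorithm's time bound. Each remaining branch outputs a decoder. There are at most $(O(SC/\tau))^{S^2}$ branches.

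**Step 3: one branch is correct.** Consider the branch that always answers an anchor with the grid point nearest to its true profile. Its current query and anchors are independent of the fresh batch. Every checked function is bounded by $1+SC$.

Take batches of size $O\big((1+SC)^{2m}\theta^{-2}\log(\lambda/\varepsilon)\big)$. By Hoeffding's inequality and a union bound, all estimates on this branch have error at most $\theta$ with probability at least $0.99$. Assume this event.

We claim that each anchor's profile has Euclidean distance greater than $\rho$ from the span of the earlier anchors' profiles. Suppose this holds for $f_1,\dots,f_r$, and that $v_\psi$ is within $\rho$ of their span. Write its projection onto the span as $\sum_ic_iv_{f_i}$.

The parallelepiped generated by the $v_{f_i}$ has volume at least $\rho^r$. Replacing one generator by the projection gives volume at most $S^{r/2}$. Cramer's rule therefore gives $|c_i|\le C$.

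After rounding $c$ to the grid, the profile of $\psi-\sum_ic_if_i$ has sup norm at most $2\rho=\theta$. By (3) it passes, so $\psi$ does not become an anchor. This proves the claim.

The anchors' profiles are thus linearly independent, and this branch has at most $S$ anchors. Its anchor answers are valid by construction. By (3), every other answer satisfies
$$\Big\|v_\psi-\sum_ic_ib_i\Big\|_\infty\le\frac\tau2+SC\cdot\frac{\tau}{2SC}=\tau .$$
With probability at least $0.89$, the list therefore contains a decoder $\phi$ of error at most $\varepsilon_0/8$.

**Step 4: selecting a policy.** Combine each decoder with every stochastic $S\times A$ table on a grid of row-wise Euclidean precision $\sqrt{\varepsilon_0}/2$. This gives $\mathrm{poly}(\lambda,1/\varepsilon)$ policies.

In a BC pair, the action is independent of the observation given the state. Hence
$$\mathcal E(\pi):=\mathbb E\|\pi(\cdot\mid x)-\pi^\star(\cdot\mid s)\|_2^2=\mathbb E\|\pi(\cdot\mid x)-e_a\|_2^2-\mathbb E\|\pi^\star(\cdot\mid s)-e_a\|_2^2 .$$
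The decoder $\phi$ with the table nearest to $\pi^\star$ has $\mathcal E\le2(\varepsilon_0/8)+\varepsilon_0/4=\varepsilon_0/2$.

Choose $\hat\pi$ to minimize the empirical squared loss on $O(\varepsilon_0^{-2}\log(\lambda/\varepsilon))$ fresh pairs. Hoeffding's inequality gives $\mathcal E(\hat\pi)\le\varepsilon_0$, except with additional probability $0.01$.

Finally, couple the learner and the expert until their first different action. The total variation between their episode laws is at most
$$\sum_{t=1}^H\mathbb E_{\pi^\star}\mathrm{TV}\big(\hat\pi(\cdot\mid x_t),\pi^\star(\cdot\mid s_t)\big)\le\frac H2\sqrt{A\,\mathcal E(\hat\pi)}\le\varepsilon.\tag{4}$$
For a fixed task, all grids and batches have polynomial size. ∎

### A.2 Proof of Theorem 2

Encrypt a bit $z$ as
$$\mathrm{Enc}(z)=(c,\ \langle c,\kappa\rangle+e+zQ/2),$$
and encrypt strings bit by bit. Since $|e|<Q/4$, the key decrypts without error. Write $\mathrm{Enc}^m$ for $m$ nested encryptions. Its output has polynomial length because $m$ is constant.

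**Lemma 1.** *There is a polynomial-time procedure that takes indices $i_1,\dots,i_m$, equal-length strings $(M_z)_{z\in\{0,1\}^m}$ and a supply of samples, and behaves as follows. On LWE samples with secret $\kappa$, its output is distributed as $\mathrm{Enc}^m(M_{\kappa_{i_1}\cdots\kappa_{i_m}})$. On uniform samples, its output is a uniform list of elements of $\mathbb Z_Q^{\lambda+1}$, independent of the indices and strings.*

*Proof.* First take one index $i$ and two bits $z_0,z_1$. Transform a sample $(c,w)$ into
$$\Big(c+(z_0\oplus z_1)\tfrac Q2e_i,\ \ w+z_0\tfrac Q2\Big).$$
An LWE sample becomes a fresh encryption of $z_0\oplus(z_0\oplus z_1)\kappa_i=z_{\kappa_i}$. A uniform sample stays uniform. Strings are handled bitwise.

For $m$ indices, recursively construct one ciphertext of depth $m-1$ for each possible value of $\kappa_{i_m}$. Apply the one-index procedure to these two ciphertexts. ∎

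**The family.** Scale the null feature so that $\|v\|_\infty=1$ and $v(s^\circ)=1$ for some state $s^\circ$.

Under independent noise, set $g_t=1$. Under correlated noise, let $\xi_1$ be uniform in $\mathbb Z_H$, let $\xi_{t+1}=\xi_t+1$, and set $g_t=\mathbf 1\{\xi_t=0\}$.

The observation is
$$x_t=\big(i_t,\ b_t,\ \mathrm{Enc}^m(s_t)\big).$$
Here $i_t$ is uniform in $\{1,\dots,\lambda\}$, and $b_t\in\{\pm1\}$ has conditional mean $g_t\,v(s_t)(-1)^{\kappa_{i_t}}$.

**Labels suffice.** The profile of the query $b\,\mathbf 1\{i=\ell\}$ at $s^\circ$ has sign $(-1)^{\kappa_\ell}$ and magnitude at least $1/(\lambda H)$. Thus $\lambda$ queries with tolerance $1/(3\lambda H)$ recover the key, and hence an exact decoder.

**Simulating training samples.** Fix a view with $r\le m$ observations, indexed by $j=1,\dots,r$. Given the indices and gates, the probability of actions $\alpha$ and signs $b_1,\dots,b_r$ is
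$$2^{-r}\sum_{J\subseteq\{1,\dots,r\}}\Big(\prod_{j\in J}b_jg_j(-1)^{\kappa_{i_j}}\Big)\,\mathbb E\Big[\mathbf 1\{\mathbf a=\alpha\}\prod_{j\in J}v(s_j)\Big]=2^{-r}\Pr(\mathbf a=\alpha).$$
Under independent noise, all terms with nonempty $J$ vanish because $v$ is null. Under correlated noise, terms with $|J|=1$ vanish for that reason. Terms with $|J|\ge2$ vanish because at most one gate is open.

So the actions, indices and signs can be sampled without the key. Given them, the conditional law of the latent tuple depends on the key only through $\kappa_{i_1},\dots,\kappa_{i_r}$.

Draw one latent tuple for each possible assignment of these bits. Then apply Lemma 1 to each coordinate of the tuple, padding the indices if $r<m$. With LWE samples, this produces a correctly distributed sample of the view. With uniform samples, its law is independent of the key.

The finitely many real probabilities of the task are supplied to the reduction to $\lambda$ bits, which adds negligible error.

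**Simulating deployment.** Let $L=\lceil\ln^2\lambda\rceil$. The reduction chooses a uniform list of $LH$ distinct indices and chooses the key bits at these indices itself. It takes the other coordinates from an LWE challenge of dimension $\lambda-LH$.

To extend a challenge sample to dimension $\lambda$, it inserts uniform coordinates into $c$ and adds their inner product with the chosen bits. This maps LWE samples to LWE samples and uniform samples to uniform samples.

The reduction trains the learner on simulated views. It then runs the resulting policy for $L$ episodes, using each listed index exactly once. It can generate these observations because it knows the simulated states and the required key bits. It accepts if the empirical law of the $L$ latent episodes is farther than $\gamma/2$ from $\mathcal B$.

*Uniform challenge.* The training data and all ciphertexts are independent of the chosen key bits. Each chosen bit is used in only one deployment sign, so that sign is uniform given the entire past and the current state. The policy's observations therefore carry no information about the latent randomness.

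Given the policy and the index list, the $L$ episodes are independent and each has a blind law. Since $\mathcal B$ is convex and the episode space is fixed and finite, Hoeffding's inequality bounds the acceptance probability by $O(e^{-\Omega(L)})$. This is negligible.

*LWE challenge.* The key is uniform, and the index list is independent of the key and the trained policy. Replacing the list by independent indices changes the experiment by at most $(LH)^2/\lambda=o(1)$ in total variation. Whenever the policy's law is farther than $\gamma$ from $\mathcal B$, the reduction therefore accepts with probability $1-o(1)$.

Assumption 1 forces this event to have negligible probability.

For the BC view, the two noise models have the same null features, so we may use the independent-noise family. The last statement of the theorem then follows from the next lemma.

**Lemma 2.** *Assume independent noise and $n\le\mathrm{poly}(\lambda)$. Let $E$ be an event determined by the observation model, the data and the learner's coins. If $E$ has negligible probability under $nH$ independent BC pairs, then it has negligible probability under the shuffled pairs of $n$ episodes.*

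*Proof.* Let $p$ be the law of the latent state and action in a BC pair, and let $p_{\min}$ be its smallest positive mass. Let $\hat p$ be the empirical law of the $nH$ latent pairs. Given $\hat p$, the two data sets have the same distribution.

Fix a constant $D$. Under episode sampling, $\hat p$ is supported within the support of $p$ and is an average of $n$ independent vectors. Except with probability $2SA\lambda^{-2D}$, it satisfies
$$\|\hat p-p\|_\infty\le\sqrt{D\ln\lambda/n}.$$
For any such $\hat p$, bounding relative entropy by the chi-squared divergence gives
$$nH\,\mathrm{KL}(\hat p\,\|\,p)\le HSAD\ln\lambda/p_{\min}.$$

The method of types (Cover and Thomas, 2006, Theorem 11.1.4) shows that independent sampling produces this $\hat p$ with probability at least
$$(nH+1)^{-SA}e^{-nH\,\mathrm{KL}(\hat p\,\|\,p)} .$$
This is inverse-polynomial. Hence $\Pr(E\mid\hat p)$ is negligible, uniformly over these $\hat p$. Since $D$ is arbitrary, the lemma follows. ∎

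### A.3 Proofs of Corollaries 1 and 2

If there is no null feature, Theorem 1 applies. Otherwise, apply Theorem 2 with $\gamma$ equal to half the distance from the expert's law to the closed set $\mathcal B$. This proves Corollary 1.

In Corollary 2, $s_1$ has full support and the expert's first action depends on it. The expert's law is therefore not blind, and it remains to identify the null features.

**Part 1.** The BC equations are $\sum_sd(s)v(s)\pi^\star(a\mid s)=0$ for all $a$. Since $d>0$, they have a nonzero solution exactly when $\pi^\star$ has rank less than $S$.

**Part 2.** Write $\langle v,w\rangle_d=\sum_sd(s)v(s)w(s)$. A null feature of the action-free views $(\{0,k\},\emptyset)$ satisfies $\langle v,P^kv\rangle_d=0$ for $1\le k\le K$.

If $P$ is invertible, Cayley–Hamilton expresses $I$ as a linear combination of $P,\dots,P^S$. Thus $\langle v,v\rangle_d=0$.

For the second condition, use $v(s)v(s')\ge-\frac12(v(s)^2+v(s')^2)$ off the diagonal. Stationarity then gives
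$$\langle v,Pv\rangle_d\ge\sum_sd(s)\big(2P(s\mid s)-1\big)v(s)^2 .$$
In either case $v=0$. Apply Theorem 1 to the action-free views.

**Part 3.** The equations are $\nu_av=0$ and $\mu_aP^{k-1}v=0$, which gives the spanning condition. Each of the $K+1$ groups of $A$ vectors sums to $d$. Their span therefore has dimension at most $1+(K+1)(A-1)$.

For the generic statement, choose $a$ such that $\pi^\star(a\mid\cdot)$ is not constant. Consider the determinant of the $S$ rows
$$d,\qquad \nu_a,\qquad \mu_aP^{k-1}\quad(1\le k\le S-2).$$
On strictly positive transition kernels, it is a rational function of $T$. It suffices to show that it is nonzero at one such kernel.

Let $w\ne0$ be the row vector $\pi^\star(a\mid\cdot)$ minus its mean. Choose a matrix $Z$ with zero row and column sums such that $w,wZ,\dots,wZ^{S-2}$ form a basis of the mean-zero vectors. For small $h>0$, let every action have transition matrix $\mathbf 1\mathbf 1^\top/S+hZ$.

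Then $d$ is uniform. Modulo $d$, the remaining rows equal $h^kwZ^k/S$ for $0\le k\le S-2$. The determinant is nonzero. ∎

### A.4 Proof of Theorem 3

Both results of Section 4.2 recover profiles only up to a symmetry. The next lemma keeps that symmetry consistent across adaptive queries.

**Lemma 3.** *Let $\Gamma$ be a group acting on $\mathbb R^S$. Use a matrix norm that is invariant under left multiplication by $\Gamma$ and does not increase when columns are deleted. Let $U_j$ have the first $j$ exact answers as its columns. Suppose that in each round we compute $W_j$ with $\|W_j-g_jU_j\|\le\zeta$ for some $g_j\in\Gamma$.*

*Multiply $W_j$ by the element of $\Gamma$ that brings its first $j-1$ columns closest to $W_{j-1}$, and answer with its last column. Then all answers are within $2n_q\zeta$ of the exact answers transformed by one element of $\Gamma$.*

*Proof.* The element $g_{j-1}g_j^{-1}$ achieves distance at most $2\zeta$, so the best element does too. Each column consequently moves by at most $2\zeta$ per round. The final matrix is within $\zeta$ of a transform of $U_{n_q}$. ∎

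Let column $i$ of $U_j$ be $\mathbb E[\psi_i(x)y(s)]$. The Gram matrix $G=U_j^\top U_j$ has entries $\langle v_{\psi_i},v_{\psi_l}\rangle_d$.

Fix a small $\eta>0$ and let $K=\lceil\log_2(1/\eta)\rceil$. Since $\|I-P\|_{\infty\to\infty}\le1/2$,
$$I-(I-P)^K=\sum_{k=1}^Kc_kP^k,\qquad c_k=(-1)^{k+1}\binom Kk,$$
is within $\eta$ of $I$ in that norm. Also $\sum_k|c_k|\le2/\eta$.

By stationarity and conditional independence,
$$\mathbb E[\psi_i(x_1)\psi_l(x_{1+k})]=\langle v_{\psi_i},P^kv_{\psi_l}\rangle_d .$$
Use $O(\eta^{-4}\log(2n_q))$ fresh clips per round. With probability at least $0.99$, this gives in every round a symmetric estimate $\widehat G$ with entrywise error at most $2\eta$.

Compute the nearest positive semidefinite matrix of rank at most $S$ in Frobenius norm. Factor it as $G'=W_j^\top W_j$, where $W_j$ has $S$ rows. Since $G$ is a feasible approximation,
$$\|G'-G\|_F\le4n_q\eta,\qquad \|G'-G\|_{\rm tr}\le4n_q^{3/2}\eta .$$
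The Procrustes formula and the Powers–Størmer (1970) inequality give
$$\begin{aligned}\min_{R\text{ orthogonal}}\|W_j-RU_j\|_F^2&=\operatorname{tr}G'+\operatorname{tr}G-2\|\sqrt{G'}\sqrt G\|_{\rm tr}\\&\le\|\sqrt{G'}-\sqrt G\|_F^2\le\|G'-G\|_{\rm tr}.\end{aligned}$$

Apply Lemma 3 with the orthogonal group, the Frobenius norm and $\zeta=2n_q^{3/4}\sqrt\eta$. Each alignment requires one singular value decomposition. Choosing $\eta=\tau^2/(16n_q^{7/2})$ completes the proof. ∎

### A.5 Proof of Theorem 4

**Step 1: simultaneous diagonalization.** Given $s_t$, the past actions, the observation $x_t$ and the future actions are independent. This holds under correlated noise because only one observation is involved.

Let column $s$ of $F$ be the conditional law of the past window given $s_t=s$, multiplied by $\sqrt{\Pr(s_t=s)}$. Define $G$ likewise for the future window. Both have operator norm at most one.

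Let $M(\psi)$ be the expectation of $\psi(x_t)$ times the indicator matrix of the two windows. Then
$$M(\psi)=F\operatorname{diag}(v_\psi)G^\top,\qquad M(1)=M .$$

Estimate $M$ to operator error $\sigma_0/4$. Let $U$ and $V$ contain the top $S$ left and right singular vectors of the estimate. The matrix $U^\top MV$ has smallest singular value at least $\sigma_0/2$. Hence $X=U^\top F$ has condition number at most $2/\sigma_0$, and
$$D(\psi):=U^\top M(\psi)V\,(U^\top MV)^{-1}=X\operatorname{diag}(v_\psi)X^{-1}.$$
Fresh samples estimate each $D(\psi)$ to any inverse-polynomial accuracy.

In round $j$, put $p_s=(v_{\psi_1}(s),\dots,v_{\psi_j}(s))$. The eigenvalues of $\sum_iw_iD(\psi_i)$ are the numbers $\langle w,p_s\rangle$. Write them in increasing order as $\ell_1(w)\le\dots\le\ell_S(w)$.

By the Bauer–Fike theorem, a perturbation of norm $\eta$ keeps all eigenvalues within discs of radius $2\eta/\sigma_0$ around the original ones. By continuity, each connected union of discs retains its number of eigenvalues. Sorting the real parts therefore estimates every $\ell_s(w)$ within $4S\eta/\sigma_0$.

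**Step 2: matching coordinates.** Let $\delta=1/(1000n_q)$ and draw a standard Gaussian vector $r\in\mathbb R^j$. Except with probability $2\delta$, we have $\|r\|_1\le j/\delta$ and
$$|\langle r,p_s-p_{s'}\rangle|\ge\frac{\delta}{S^2}\|p_s-p_{s'}\|_2\quad\text{for all }s,s'.$$

Number the states in increasing order of $\langle r,p_s\rangle$. For $h>0$, split them into blocks at gaps larger than $2h$. Two points in one block are at distance at most $2hS^3/\delta$.

Replacing $r$ by $r+he_i$ moves each projection by at most $h$, so the blocks keep their ranks. Within a block, each order statistic moves by an amount between $h\min p_{s,i}$ and $h\max p_{s,i}$, with extrema taken over the block. Consequently,
$$\Big|\frac{\ell_s(r+he_i)-\ell_s(r)}h-p_{s,i}\Big|\le\frac{2hS^3}{\delta}.$$

Choose $h$ and then $\eta$ inverse-polynomially small. We recover all profiles to entrywise error $\tau/(2n_q)$, up to a permutation. Apply Lemma 3 with permutations and the entrywise maximum norm. Each alignment is a bottleneck matching, computable in polynomial time. Enough samples make the total failure probability at most $0.01$.

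**Step 3: imitation.** Decoder accuracy can be checked with label queries. Thus $O(S\log(2S))$ repetitions reduce the supervised algorithm's failure probability to $1/(100\,S!)$.

For each fixed renaming, consider the oracle that follows our answers while they are valid for that renaming and answers exactly afterwards. This is a valid label oracle. A union bound over renamings shows that the simulated algorithm finds a decoder that is accurate up to renaming.

Take decoder error $1/(100n)$, and fit the action table by counting on $n$ fresh BC pairs. All of them are decoded correctly with probability at least $0.99$. With correct states, the count estimator has expected state-averaged total variation error $O(\sqrt{SA/n})$. Markov's inequality and the coupling in (4) complete the proof with $n=O(SAH^2/\varepsilon^2)$. ∎

### A.6 Proof of Proposition 1

The density of $\omega\langle u,x\rangle\bmod1$ has Fourier coefficients $e^{-\pi k^2\omega^2}$. It is therefore uniformly within $e^{-\Omega(\lambda)}$ of one. By symmetry, the four cells have Gaussian mass $1/4\pm e^{-\Omega(\lambda)}$, and these masses do not depend on $u$.

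**Upper bound.** For a Gaussian observation,
$$\mathbb E[g\operatorname{sign}(x_i)]=\tfrac2\pi\arcsin u_i .$$
Thus $\lambda$ label queries give an estimate $\hat u$ with $\|\hat u-u\|_2=O(\tau\sqrt\lambda)$.

Decode with $\hat u$ in place of $u$. For any $h>0$, an error requires that $|\langle\hat u-u,x\rangle|>h$ or that $\langle u,x\rangle$ lies within $h$ of a cell boundary. The error probability is $O(\lambda\tau^2/h^2+\omega h)$. The family is therefore label-learnable.

The calculation for Part 2 of Corollary 2, which does not use Assumption 1, shows that there is no null feature. Theorem 1 applies.

**Lower bound.** By Lemma 2, it suffices to treat $n=\mathrm{poly}(\lambda)$ independent pairs. Up to negligible error, these are pairs $(x,p(x))$ with Gaussian $x$. Suppose that, for infinitely many $\lambda$, the learner exceeds accuracy $1/2+c$ with probability at least $\lambda^{-D}$.

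Convert each continuous LWE sample $(x,z)$ into $(x,\operatorname{sign}\cos2\pi z)$. Its label can differ from $p(x)$ only if $|e|>\sqrt\beta$ or $\omega\langle u,x\rangle$ is within $\sqrt\beta$ of a zero of $\cos(2\pi\,\cdot)$. This has probability $O(\sqrt\beta)$. Choose an inverse-polynomial $\beta$ with $(n+\lambda)\sqrt\beta=o(\lambda^{-D})$.

Train on $n$ converted samples, and test the policy's first action on $\lambda$ more. Accept if its test accuracy exceeds $1/2+c/2$.

On continuous LWE samples, this accepts with probability at least $\lambda^{-D}/2$ for infinitely many $\lambda$. On uniform samples, the labels are independent fair signs, so it accepts with probability $e^{-\Omega(\lambda)}$. This contradicts the assumption. ∎
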